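# Finite-size laws for the margin and the support vectors of support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hard-margin Support Vector Machines without threshold that learn random labels. In any feature-space, Cover's counting bound remains true, and sharp, when the dimension is replaced by the number of support vectors. We then consider the machines of Buhot and Gordon, with Gaussian inputs, a fixed number $k$ of orthonormal gates, and any odd gate function satisfying a subspace condition. We determine the joint limit law of the margin and the number of support vectors in the critical window around the capacity. The law of the latter does not depend on the gate function. For sign gates and fixed $k\neq1$, we also prove a joint central limit theorem below capacity.

## 1. Introduction

This paper concerns the fluctuations of Support Vector Machines (SVMs) that learn $P$ random labels without errors and without threshold. Buhot and Gordon [1] studied feature-spaces of dimension $D=(1+k)N$, built from $N$ Gaussian inputs and $k$ gates. Their replica calculation predicts that the capacity is $P=2D$ for every odd gate function, that more than half of the patterns are support vectors (SVs), and that the number $P_{sv}$ of SVs reaches $D$ at capacity. We replace these typical values by results on probability distributions.

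Let $J=1+\mathrm{Bin}(P-1,\frac12)$. We find that, in any feature-space and at any size, the probability of learning with at most $m$ SVs is at most $\Pr(J\le m)$. This is Cover's bound [2], with $m$ in place of the dimension.

For the machines of [1], we fix $k$ and let $N\to\infty$ with $P=2D+O(\sqrt D)$. Under the subspace condition (2) below, $P_{sv}$ is distributed on separable training sets as $(D+J)/2$ given $J\le D$, up to $o(\sqrt D)$. The margin is asymptotically an explicit multiple of $(D-P_{sv})/D$. For sign gates and fixed $k\ne1$, we also obtain the Gaussian fluctuations of both quantities when $P/D$ tends to a limit in $(0,2)$.

Section 2 defines the machines. Section 3 contains the proofs, followed by the theorems and a comparison with earlier work. Section 4 concludes.

## 2. The feature-space

The patterns $x^\mu$, $1\le\mu\le P$, are independent standard Gaussian vectors of $\mathbb R^N$. Their labels $y^\mu$ are independent fair signs. We take the $k$ orthonormal gate directions as the first coordinate axes, and write $x=(\lambda,x')$ with $\lambda\in\mathbb R^k$ and $x'\in\mathbb R^n$, $n=N-k$. Put $K=k+1$ and $D=KN$. For a measurable odd function $\phi$, the mapping of [1] is

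$$\Phi(x)=g\,x^T\in\mathbb R^{K\times N},\qquad g=(1,\phi(\lambda_1),\dots,\phi(\lambda_k))^T.\tag{1}$$

Matrices carry the Euclidean product and norm $|\cdot|$.

The training set is *separable* if some $w$ has $y^\mu w\cdot\Phi(x^\mu)>0$ for all $\mu$. In that case, the *margin* $\kappa=\max_{|w|=1}\min_\mu y^\mu w\cdot\Phi(x^\mu)$ is attained at a unique $w^*$. The SVs are the patterns that achieve the minimum. The vector $\tilde w=w^*/\kappa$ is the shortest solution of $y^\mu\tilde w\cdot\Phi(x^\mu)\ge1$, and is a nonnegative combination of the $y^\mu\Phi(x^\mu)$ of the SVs.

Our *subspace condition* is

$$\Pr(g\in V)<\frac{\dim V}{K}\quad\text{for every subspace }\{0\}\ne V\ne\mathbb R^K.\tag{2}$$

It is void for $k=0$. For $k=1$, it says that $\phi(\lambda_1)$ has no atom of mass at least $1/2$. For $k\ge2$, it holds whenever $\phi\ne0$ almost everywhere. Indeed, a subspace of dimension $v$ contains at most $2^v$ sign vectors [3], so conditioning on the $|\phi(\lambda_i)|$ gives $\Pr(g\in V)\le2^{v-K}<v/K$.

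We now put $g$ in Tyler's isotropic position [4]. Let $S=\sum_i\phi(\lambda_i)^2$, and define $c>0$ and $\bar r$ by

$$\mathbb E\frac1{1+cS}=\frac1K,\qquad \bar r=\mathbb E\sqrt{\frac{1+kc}{1+cS}}.\tag{3}$$

For $k\ge1$ there is a unique solution $c$, because (2) gives $\Pr(S=0)<1/K$. For $k=0$ take $c=1$. Set

$$\Lambda=(1+kc)^{-1/2}\,\mathrm{diag}(1,\sqrt c,\dots,\sqrt c),\qquad r=1/|\Lambda g|,\qquad u=r\Lambda g.$$

Then $\mathrm{tr}\,\Lambda^2=1$, $|u|=1$, and $r$ is bounded with mean $\bar r$. Oddness, exchangeability and (3) give $\mathbb E\,uu^T=I/K$. Moreover,

$$\text{if }u\text{ is almost surely an eigenvector of a symmetric matrix }C,\text{ then }C\propto I.\tag{4}$$

Otherwise, summing (2) over the eigenspaces would give $1<1$.

Write the weights as $w=\Lambda\,(b\;\,U)$, where $b$ is $K\times k$ and $U$ is $K\times n$. Put $Q=UU^T$ and $v=U^Tu$. The vector $\xi=yx'$ is standard Gaussian and independent of $(\lambda,y)$, and

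$$y\,w\cdot\Phi(x)=r^{-1}\big(v\cdot\xi+y\,u^Tb\lambda\big).\tag{5}$$

Let $\mathcal W$ be the set of unit $w$ for which $\Lambda b$ lies in the span of the support of $g\lambda^T$. Almost surely $w^*\in\mathcal W$. On $\mathcal W$, if $u^Tb\lambda=0$ almost surely, then $b=0$. The pairs $(b,Q)$ range over a compact set that does not depend on $N$ once $n\ge K$.

## 3. Finite-size calculation

The calculation has six steps. The three theorems that follow them can be read first. From Step 2 on, $k$ is fixed, (2) holds and $N\to\infty$. In Steps 2 to 5 we assume $(P-2D)/\sqrt D\to t\in\mathbb R$.

We write "whp" for "with probability tending to one", $\gamma$ for an independent standard Gaussian variable, and $\Psi(s)=\Pr(\gamma>s)$. Error terms are uniform over the weights and multipliers under discussion.

**Step 1: counting labelings.** Let $\Phi^1,\dots,\Phi^P$ be any vectors of a Hilbert space. Let $\mathcal Y_m$ be the set of separable labelings $y$ for which $\tilde w(y)$ is a nonnegative combination over a set $S(y)$ of at most $m$ SVs. By the Kuhn–Tucker conditions, $\tilde w(y)$ is the unique shortest solution of the constraints in $S(y)$ alone. Hence any other separable $y'$ that agrees with $y$ on $S(y)$ has $|\tilde w(y')|>|\tilde w(y)|$.

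We use the polynomial method, as applied to teaching sets in [5]. Put

$$p_y(s)=\prod_{\mu\in S(y)}\frac{1+y^\mu s^\mu}2.$$

When $\mathcal Y_m$ is ordered by $|\tilde w|$, the matrix $(p_y(y'))$ is triangular with unit diagonal. Every function on $\mathcal Y_m$ is therefore the restriction of a multilinear polynomial of degree at most $m$.

Since $\mathcal Y_m=-\mathcal Y_m$, the functions of parity $(-1)^{m-1}$ form a space of dimension $|\mathcal Y_m|/2$. By symmetrization, this space is spanned by the monomials of degrees $m-1,m-3,\dots$. Pascal's rule gives

$$|\mathcal Y_m|\le2\left[\binom P{m-1}+\binom P{m-3}+\cdots\right]=2\sum_{j<m}\binom{P-1}j=2^P\Pr(J\le m).\tag{6}$$

In dimension $D$, Carathéodory's theorem puts every separable labeling in $\mathcal Y_D$. Thus (6) contains Cover's upper bound.

**Step 2: separability.** We first show that whp the reduced images $g\,x'^T$ of $Kn$ patterns are linearly independent. The function $V\mapsto\Pr(g\in V)$ is upper semicontinuous on each Grassmannian, so (2) holds with a uniform gap. Subspaces of $\mathbb R^K$ form a Vapnik–Chervonenkis class. Hence whp each $V$ contains at most $n\dim V$ of the $Kn$ vectors $g^\mu$.

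By Horn's theorem [6], this is exactly the condition for the $g^\mu$ to split into $n$ linearly independent sets. Give the patterns of the $j$th set the value $x'=e_j$; a similar specialization is used in [7]. Their reduced images become independent. The determinant is thus a nonzero polynomial in the $x'^\mu$, and almost surely does not vanish.

We next use the theorems of Zaslavsky and Whitney [8]. The number of separable labelings of vectors $\Phi^\mu$ equals the number of sets $T\subset\{1,\dots,P\}$ for which no $\Phi^e$ lies in the span of $\{\Phi^\mu:\mu\in T,\ \mu<e\}$.

Apply this to the reduced images, choosing $T$ by fair coins. Consider the first index $e$, if any, at which the condition fails while fewer than $Kn$ patterns have been selected. It belongs to $T$ with conditional probability $1/2$, and then there is a dependence among the first $Kn$ selected patterns. Such a failure therefore has probability $o(1)$. The probability of separability is at least $\Pr(J\le Kn)-o(1)$. Since $D-Kn$ is constant, (6) and the central limit theorem give

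$$\Pr(\text{separable})\to\frac1{\sqrt\pi}\int_0^\infty e^{-(s+t/2)^2}\,ds.\tag{7}$$

**Step 3: upper bound on the margin.** We use Gordon's inequality [9] in the following form. Let $X_{ij},Y_{ij}$ be centered continuous Gaussian processes on a product of compact sets. Suppose $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, with equality when $i=i'$. After the same continuous drift is added to both, we have, in the stochastic order,

$$\max_i\min_jX\le_{st}\max_i\min_jY,\qquad \min_i\max_jX\ge_{st}\min_i\max_jY.$$

We always apply it conditionally on the $(\lambda^\mu,y^\mu)$. Its use for the perceptron, including the idea of retaining its auxiliary scalar Gaussian, follows Stojnic [10]. A version for finitely many independent blocks appears in [11]. Here $u$ may have a continuous law.

For $a\in\mathbb R^P$, put $M(a)=\sum_\mu a_\mu^2u_\mu u_\mu^T$. Let $\zeta\in\mathbb R^P$ and $G\in\mathbb R^{K\times n}$ be standard Gaussian. For $w\in\mathcal W$ and $a\ge0$ with $M(a)\preceq I/K$, define

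$$X=\sum_\mu a_\mu v_\mu\cdot\xi_\mu+\frac{\gamma|U|}{\sqrt K},\qquad Y=\frac{G\cdot U}{\sqrt K}-\sum_\mu a_\mu|v_\mu|\zeta_\mu.\tag{8}$$

The drift is $\sum_\mu a_\mu(y^\mu u_\mu^Tb\lambda^\mu-\kappa_0r_\mu)$, where $\kappa_0\ge0$ is a trial margin. The difference of covariances is

$$\frac{|U||U'|-U\cdot U'}K-\sum_\mu a_\mu a'_\mu\big(|v_\mu||v'_\mu|-v_\mu\cdot v'_\mu\big).$$

It vanishes if $U=U'$. To see that it is nonnegative, rescale to $|U|=|U'|=1$. Then use $|v||v'|-v\cdot v'\le\frac12|v-v'|^2$ and $\sum a_\mu a'_\mu u_\mu u_\mu^T\preceq I/K$. So Gordon's inequality applies to $\max_w\min_a$. By (5), if $w$ has margin at least $\kappa_0$, the minimum of $X$ plus drift is at least $\gamma|U|/\sqrt K$.

We first locate $w^*$, using $\kappa_0=0$ and only the first $\lfloor2D-D^{2/3}\rfloor$ patterns. Fix a pair $(b,Q)\ne(0,I)$, and put

$$f=|v|\zeta-y\,u^Tb\lambda,\qquad s=\big(u^TQu+(u^Tb\lambda)^2\big)^{1/2}.$$

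Given $\lambda$, the variable $f$ is symmetric with variance $s^2$. Choose $a_\mu=(1-\varepsilon)D^{-1/2}(f_\mu/s_\mu)_+$, with $a_\mu=0$ if $s_\mu=0$. By the law of large numbers, $a$ is admissible whp. Since $G\cdot U\le\|G\|_{op}\,\mathrm{tr}\,Q^{1/2}$, the value of $Y$ plus drift is at most

$$\sqrt D\,\big[\mathrm{tr}\,Q^{1/2}/K-(1-\varepsilon)\,\mathbb Es+o_P(1)\big].$$

Now

$$\mathbb Es\ \ge\ \mathbb E\sqrt{u^TQu}\ \ge\ \mathbb E\,u^TQ^{1/2}u=\mathrm{tr}\,Q^{1/2}/K.\tag{9}$$

Equality throughout forces $b=0$ and, by (4), $Q=I$. The bracket is therefore negative for small $\varepsilon$. With the same $a$, the bound stays negative on a neighborhood of $(b,Q)$, by Cauchy–Schwarz and $|a|\le1$. Whp no $w$ in that neighborhood separates.

By compactness there is a sequence $\delta_N\to0$, independent of $t$, such that whp a separable training set has

$$w^*\in\mathcal W_N=\{w\in\mathcal W:\ |b|+|Q-I|\le\delta_N\}.\tag{10}$$

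We now work to precision $o_P(1)$. Define the scaled margin $h=\sqrt{2D/\pi}\;\bar r\,\kappa$. Let $\kappa_0$ correspond to a fixed $h_0>0$, and put $\theta=h_0+t/4$. The vector $z_\mu=(\zeta_\mu+\kappa_0r_\mu)_+$ satisfies, for bounded $F$,

$$M(z)=NI+O_P(\sqrt N),\qquad \sum_\mu z_\mu^2F(u_\mu)=D\big(\mathbb EF(u)+o_P(1)\big).\tag{11}$$

Also $|z|^2=|\zeta_+|^2+2h_0\sqrt D+o_P(\sqrt D)$. Each $(\zeta_\mu)_+^2$ has mean $1/2$ and variance $5/4$, so

$$|z|-\sqrt D\Rightarrow\mathcal N(\theta,5/8).\tag{12}$$

We will use one matrix estimate twice. Let $A,B$ have $K$ rows. Suppose $C=(AA^T)^{1/2}$ tends to a positive multiple of $I$, and $BB^T=NI+O_P(\sqrt N)$. Then

$$A\cdot B\le\big[\mathrm{tr}\,C\ \mathrm{tr}(CBB^T)\big]^{1/2}=K^{-1/2}|B|\,\mathrm{tr}\,C+o_P(1).\tag{13}$$

The inequality is Cauchy–Schwarz. The equality holds because the traceless parts of $C$ and $BB^T$ are $o(1)$ and $O_P(\sqrt N)$.

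To obtain admissible multipliers, we correct $\bar a=z/|z|$. Let $\mathcal S$ be the span of the support of $uu^T$; it contains $I$. By (11), the operator $C\mapsto\sum\bar a_\mu^2(u_\mu^TCu_\mu)u_\mu u_\mu^T$ converges to a positive definite operator on $\mathcal S$. So whp there is $C=O_P(N^{-1/2})$ for which

$$\hat a_\mu=\bar a_\mu(1+u_\mu^TCu_\mu)^{1/2}\quad\text{satisfies}\quad M(\hat a)=I/K.$$

At $\hat a$, the value of $Y$ plus drift is

$$\frac{G\cdot U}{\sqrt K}-\sum\hat a_\mu z_\mu|v_\mu|-\kappa_0\sum\hat a_\mu r_\mu(1-|v_\mu|)+\sum\hat a_\mu y^\mu u_\mu^Tb\lambda^\mu.\tag{14}$$

On $\mathcal W_N$ the third term is $o_P(1)$, since $\kappa_0=O(N^{-1/2})$. The fourth is $O_P(|b|)$, since $\hat a$ does not depend on the labels.

Both $\hat a$ and $\bar a$ are unit vectors, at distance $O_P(N^{-1/2})$. Hence $\sum\hat a_\mu z_\mu u_\mu u_\mu^T-|z|I/K$ is $O_P(1)$, with trace $o_P(1)$. Since $|v|\ge u^TQ^{1/2}u$, the second sum is at least $|z|\,\mathrm{tr}\,Q^{1/2}/K-o_P(1)$. Using (13) for the first term, we bound (14) on $\mathcal W_N$ by

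$$|G|-|z|+o_P(1)\Rightarrow\mathcal N(-\theta,9/8).\tag{15}$$

For $\theta>0$, intersect the event $h\ge h_0$ with the independent event $\gamma\ge8\theta$. Gordon's inequality and (10) give

$$\limsup\Pr(\text{separable},\,h\ge h_0)\le\frac{\Psi(\sqrt{72}\,\theta)}{\Psi(8\theta)}\le e^{-4\theta^2}\qquad(\theta>0).\tag{16}$$

The last inequality holds because $e^{s^2/2}\Psi(s)$ decreases.

**Step 4: lower bound on the margin.** For $a\ge0$ with $|a|=1$, let

$$\mathcal D(a)=\max_{UU^T=I}\sum_\mu a_\mu v_\mu\cdot\xi_\mu-\kappa_0\sum_\mu a_\mu r_\mu.$$

Suppose $\mathcal D>0$ everywhere. The minimax theorem then gives $U$ with $\|U\|_{op}\le1$ and $v_\mu\cdot\xi_\mu\ge\kappa_0r_\mu$ for all $\mu$. As $|\Lambda U|\le1$, (5) yields $\kappa\ge\kappa_0$.

The comparison requires a suitable factorization of $M=M(a)$. Near any positive definite matrix we can write

$$M=\sum_i\tau_i(M)^2\,n_in_i^T,$$

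with finitely many fixed unit vectors $n_i$ and continuous $\tau_i\ge0$. Near $I$, use diagonal dominance and the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$. The general case follows by congruence.

On such a neighborhood, with $|a|$ constant and $UU^T=I$, define

$$X=\sum a_\mu v_\mu\cdot\xi_\mu+\sqrt2\,|a|\gamma,\qquad Y=\sum_i\tau_i\,n_i^TUH_i-a\cdot\zeta+\tau\cdot\gamma',\tag{17}$$

where the $H_i\in\mathbb R^n$ and $\gamma'$ are standard Gaussian. The drift is $-\kappa_0\sum a_\mu r_\mu$. Note that $|\tau|=|a|$. Let $O$ be the symmetric part of $UU'^T$. The difference of covariances equals

$$\tfrac12\sum_\mu(a_\mu-a'_\mu)^2\,u_\mu^T(I-O)u_\mu+\tfrac12\sum_i(\tau_i-\tau_i')^2\,n_i^T(I+O)n_i.$$

It is nonnegative, and vanishes if $a=a'$. So Gordon's inequality applies to $\min_a\max_U$.

Let $B$ have columns $\tau_in_i$, so that $BB^T=M$. Write the Gram matrix of the $H_i$ as $nI+\sqrt n\,\Xi$, with $\Xi=O_P(1)$. The maximum over $U$ of $Y$ plus drift is at least

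$$\mathrm{tr}\big(nM+\sqrt n\,B\Xi B^T\big)^{1/2}-a\cdot z+\tau\cdot\gamma'.\tag{18}$$

First fix $M_0\succeq0$ of trace one, with $M_0\ne I/K$. Append $K$ fictitious patterns with $u=e_i$, $r=0$ and weight $\sqrt\varepsilon$. This replaces $M$ by $M+\varepsilon I$, and changes $\mathcal D$ by at most $K\sqrt{\varepsilon N}(1+o_P(1))$. Put $C=(M_0+\varepsilon I)^{1/2}$. On the true patterns,

$$(a\cdot z)^2\le\mathrm{tr}(C^{-1}M)\sum_\mu\frac{z_\mu^2}{u_\mu^TC^{-1}u_\mu}.$$

By (11) and (18), for $M(a)$ in a small enough neighborhood of $M_0$, whp $\mathcal D(a)/\sqrt N$ exceeds

$$\mathrm{tr}\,C-\Big[K\,\mathrm{tr}\,C\ \mathbb E\,(u^TC^{-1}u)^{-1}\Big]^{1/2}-(K+1)\sqrt\varepsilon.$$

As $\varepsilon\downarrow0$, the quantity $(u^TC^{-1}u)^{-1}$ decreases to a limit that is at most $u^TM_0^{1/2}u$. Equality holds only if $u$ is an eigenvector of $M_0$. By (4), the displayed expression is positive for small $\varepsilon$. By compactness, outside any fixed neighborhood of $M=I/K$, whp $\mathcal D$ exceeds a positive multiple of $\sqrt N$.

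It remains to treat a slowly shrinking neighborhood of $I/K$. Let $B_0,\tau_0$ be the values at $I/K$. By Taylor expansion, the first term of (18) is $\sqrt n\,\mathrm{tr}\,M^{1/2}+\Gamma+o_P(1)$, where

$$\Gamma=\tfrac12\sqrt K\,\mathrm{tr}(B_0\Xi B_0^T)\overset{d}{=}\frac{\chi^2_{Kn}-Kn}{2\sqrt{Kn}}\Rightarrow\mathcal N(0,1/2).$$

Apply (13) to the matrices with columns $a_\mu u_\mu$ and $z_\mu u_\mu$. This gives $a\cdot z\le K^{-1/2}|z|\,\mathrm{tr}\,M^{1/2}+o_P(1)$. Hence (18) is at least

$$\sqrt D-|z|+\Gamma+\tau_0\cdot\gamma'-o_P(1)\Rightarrow\mathcal N(-\theta,17/8).\tag{19}$$

For $\theta<0$, intersect the event $\min\mathcal D\le0$ with $\sqrt2\gamma\le-16|\theta|$. We obtain

$$\limsup\Pr(\text{separable},\,h<h_0)\le\frac{\Psi(\sqrt{136}\,|\theta|)}{\Psi(\sqrt{128}\,|\theta|)}\le e^{-4\theta^2}\qquad(\theta<0).\tag{20}$$

**Step 5: changing the number of patterns.** Put $d=(D-P_{sv})/\sqrt D$. Let $\pi_{N,t}$ be the law of $(d,h)$, restricted to separable sets with $w^*\in\mathcal W_N$. For $\pi_{N,0}$ we take $P=2D$.

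On this event $d\ge0$ almost surely. Indeed, the values of $\xi_\mu$ that put $y^\mu\Phi(x^\mu)$ in the affine hull of a given set of other labeled images form either a null set or all of $\mathbb R^n$. If those images are SVs, the second case forces $v_\mu=0$, which (10) excludes. So the labeled SVs are affinely independent points of a hyperplane, and there are at most $D$ of them. By (6) and (16), the measures $\pi_{N,t}$ are tight for each $t$.

We now use a decomposition from scenario optimization [12]. Let $\nu_m$ be the law of $(w^*,\kappa)$ for $m$ patterns, restricted to the event that they are separable and all are SVs. Let $q(w,\kappa)=\Pr(y\,w\cdot\Phi(x)>\kappa)$. Patterns strictly beyond the margin do not affect the solution, so

$$\Pr\big(\text{separable},\ P_{sv}=m,\ (w^*,\kappa)\in A\big)=\binom Pm\int_Aq^{P-m}\,d\nu_m.\tag{21}$$

On $\mathcal W_N$, with $h$ bounded, (5) and the symmetry of $y$ give $2q=1-(h+o(1))/\sqrt D$. By Stirling's formula, locally uniformly in $(d,h)$,

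$$\frac{\binom Pm}{\binom{2D}m}\,q^{P-2D}\to e^{-t^2/4-t(d+h)}.$$

Take a subsequence along which $\pi_{N,0}$ converges to a measure $\nu$. By tightness, for every $t$,

$$\pi_{N,t}\Rightarrow e^{-t^2/4-t(d+h)}\,\nu.\tag{22}$$

The total masses are given by (7). By uniqueness of the Laplace transform, $d+h$ has density $\pi^{-1/2}e^{-s^2}$ on $s>0$ under $\nu$.

Finally, we show that $d=h$ under $\nu$. For $h_0,\eta>0$, let $A=\{h>h_0,\ d+h<2h_0-\eta\}$. This set is open, so for $t>0$, (16) and (22) give

$$e^{-t^2/4-t(2h_0-\eta)}\,\nu(A)\le e^{-4(h_0+t/4)^2}\le e^{-t^2/4-2th_0}.$$

Thus $\nu(A)\le e^{-t\eta}$. Letting $t\to\infty$ gives $\nu(A)=0$. In the same way, (20) with $t\to-\infty$ shows that $\{h<h_0,\ d+h>2h_0+\eta\}$ is null. Countably many sets of these two kinds cover $\{d\ne h,\ h\ge0\}$. This identifies $\nu$, so (22) holds along the whole sequence.

**Step 6: sign gates below capacity.** Let $\phi=\mathrm{sign}$ and $k\ne1$, and let $P/D$ tend to a limit in $(0,2)$. Then $c=r=1$, and $u$ takes $2^k$ equally likely values. Define $L_j(s)=\mathbb E(s+\gamma)_+^j$ for $j\ge1$, and $L_0=1-\Psi$. Choose $\kappa_0$ by $PL_2(\kappa_0)=D$. Functions $L_j$ without an argument are evaluated at $\kappa_0$. Put

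$$\ell=\frac{L_1}{\sqrt{L_2}},\qquad Z_1=\sqrt P(\kappa-\kappa_0),\qquad p(w)=\mathbb E(1-|v|)=\frac{|b|^2}{2K}+\frac12\mathbb E(1-|v|)^2,$$

with $\kappa=0$ on nonseparable sets. The vector $z=(\zeta+\kappa_0)_+$ still satisfies (11). Now $|G|-|z|\Rightarrow\mathcal N(0,\sigma^2)$, where $\sigma^2=\frac12+(L_4-L_2^2)/(4L_2)$.

In (8), restrict $a$ further by $|P^{-1/2}\sum a_\mu-\ell|\le N^{-1/4}$. Add the term $\Pi(w)=\frac12\kappa_0\ell\sqrt P\,p(w)$ to the drift. The sum of the $\hat a_\mu$ over each value of $u$ is $2^{-k}\ell\sqrt P+O_P(1)$. So $\hat a$ remains admissible whp, and the last two terms of (14), plus $\Pi$, total at most

$$-\Pi+O_P(\sqrt p)\le-\Pi/2+o_P(1).$$

The first two terms total at most $\sqrt D\,(\mathrm{tr}\,Q^{1/2}/K-\mathbb E|v|+o_P(1))$. By (9) and (4), the whole expression tends to $-\infty$ outside any fixed neighborhood of $(b,Q)=(0,I)$. Inside a shrinking neighborhood, the estimates of Step 3 bound it by $|G|-|z|+o_P(1)$. On separable sets, the corresponding max-min of $X$ is at least

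$$(\ell+o(1))Z_1+\Pi(w^*)+\gamma|U^*|/\sqrt K.\tag{23}$$

In particular, $Z_1$ is bounded above in probability.

Step 4 uses only (11) and $|z|-\sqrt D=O_P(1)$, so it applies again, with limit $\mathcal N(0,\sigma^2+1)$ in (19). Suppose $M(a)$ is near $I/K$ but $|P^{-1/2}\sum a_\mu-\ell|\ge\varepsilon$. Then whp $|a-\bar a|\ge\varepsilon/2$, so $a\cdot z\le(1-\varepsilon^2/8)|z|$. By (18), $\mathcal D$ exceeds a positive multiple of $\sqrt N$ there too.

The margin is the distance from the origin to the convex hull of the labeled images. Hence some unit $a^*\ge0$ has $\mathcal D(a^*)\le(\kappa-\kappa_0)\sum a^*_\mu$, which is bounded above in probability. It follows that $M(a^*)\to I/K$ and $P^{-1/2}\sum a^*_\mu-\ell\to0$. Now (19) bounds $Z_1$ below, so the set is separable whp. By (23), $\Pi(w^*)$ is tight, and therefore $|U^*|^2\to K$.

Every subsequential limit of $(Z_1,\Pi(w^*))$ thus satisfies

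$$\ell Z_1+\Pi+\sqrt2\gamma\ \le_{st}\ \mathcal N(0,\sigma^2+1)\ \le_{st}\ \ell Z_1+\sqrt2\gamma.$$

For the first inequality we have added an independent standard Gaussian to both sides. Since $\Pi\ge0$, we get $\Pi=0$. Dividing characteristic functions gives $\ell Z_1\sim\mathcal N(0,\sigma^2-1)$.

It remains to count the SVs. By (5), $q=\mathbb E\,\Psi\big((\kappa-y\,u^Tb\lambda)/|v|\big)$. Taylor expansion, in which the term linear in $b$ has mean zero, gives

$$q=\Psi(\kappa)+O(p(w^*))=\Psi(\kappa)+o_P(P^{-1/2}).$$

Put $Z_2=(P_{sv}-PL_0(\kappa))/\sqrt P$ and $q_0=1-L_0$. Compare (21) at sizes $P$ and $P+j$, with $j/\sqrt P\to s$. Restrict $w$ to a set on which $p(w)=o(P^{-1/2})$ and which has probability tending to one at both sizes. Locally uniformly in $(Z_1,Z_2)$, the ratio of the two measures is

$$\frac{\binom{P+j}m}{\binom Pm}\,q^j=\exp\Big(\frac{sZ_2}{q_0}-\frac{s^2L_0}{2q_0}+o(1)\Big).$$

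The exact ratio is monotone in $m$ and has expectation at most one. Markov's inequality with $s=\pm1$ therefore makes $Z_2$ tight, and the same argument applies at size $P+j$. At that size, $\sqrt P\kappa_0$ is shifted by $-sL_2/(2L_1)+o(1)$. So every limit of $(Z_1,Z_2)$ satisfies, for all real $s$ and bounded continuous $F$,

$$\mathbb E\big[e^{sZ_2/q_0}F(Z_1)\big]=e^{s^2L_0/(2q_0)}\;\mathbb E\,F\Big(Z_1-\frac{sL_2}{2L_1}\Big).\tag{24}$$

This determines the joint law, which is Gaussian.

**Results.** The first result comes from Step 1 and needs no assumption on the patterns.

> **Theorem 1.** For any $P$ vectors in a Hilbert space and any $m\ge1$, at most $2\sum_{j<m}\binom{P-1}j$ labelings are separable with an optimal hyperplane through the origin that is a nonnegative combination of at most $m$ labeled SVs. For each $P$, one configuration attains the bound for all $m$.

For the last assertion, take $\Phi^1=e_1$ and $\Phi^\mu=2e_1+e_\mu$ for $\mu\ge2$. The shortest solution has $\tilde w_1=y^1$. Its SVs are the first pattern and those with $y^\mu\ne y^1$, so $P_{sv}$ has exactly the law of $J$.

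For random labels, Hoeffding's inequality gives $\Pr(\text{separable},\ P_{sv}\le P/2-s\sqrt P)\le e^{-2s^2}$ for $s>0$. This covers every machine of [1], including the quadratic one. Vapnik's leave-one-out argument [13] bounds the mean of $P_{sv}$, and Campi and Garatti [12] give tail bounds for independent patterns. The teaching-set bound of [5] would give $\sum_{j\le m}\binom Pj$. The parity argument removes the excess $\binom{P-1}m$ and reaches the optimum.

The second result follows from (7), (10) and (22).

> **Theorem 2.** Consider the mapping (1), with standard Gaussian inputs and random labels. Fix $k$ and a measurable odd $\phi$ satisfying (2). Let $N\to\infty$ with $(P-2D)/\sqrt D\to t$, and let $Z\sim\mathcal N(-t/2,1/2)$. Then $\Pr(\text{separable})\to\Pr(Z>0)$. Conditionally on separability,
> $$\left(\frac{D-P_{sv}}{\sqrt D},\ \sqrt D\,\kappa\right)\ \Rightarrow\ \left(\frac Z2,\ \sqrt{\frac\pi8}\,\frac Z{\bar r}\right)\ \text{ given }Z>0,$$
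> where $\bar r$ is defined by (3).

Since $(D-J)/\sqrt D\Rightarrow Z$, the number of SVs lies in law midway between the bound of Theorem 1 and the dimension. The gate function enters only through the amplitude $1/\bar r$ of the margin. For sign gates $\bar r=1$, and replacing $Z$ by its mean recovers the slope $\sqrt{\pi/8}$ found in [1]. For $\phi(\lambda)=\lambda$, where [1] gives no closed form for the margin, the amplitude follows from (3) with $S=\chi_k^2$.

Condition (2) is necessary for Theorem 2. Suppose $\Pr(g\in V)=\beta\ge\rho=\dim V/K$ for a proper nonzero $V$. The patterns with $g\in V$ have images in a space of dimension $\rho D$. By (6), the probability of separability is at most $\Pr(\mathrm{Bin}(P,\beta/2)\le\rho D)$. If $\beta>\rho$, the capacity is strictly below $2D$, so the prediction of [1] fails for some odd functions. An example is $k=1$ with $\Pr(\phi(\lambda_1)=0)>1/2$. If $\beta=\rho$, as for a single sign gate, the bound tends to $\Psi\big(t\sqrt{\rho/(4-2\rho)}\big)$. For $t<0$ this is less than $\Pr(Z>0)=\Psi(t/\sqrt2)$.

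The third result follows from Step 6.

> **Theorem 3.** Consider the mapping (1), with standard Gaussian inputs, random labels, $\phi=\mathrm{sign}$ and fixed $k\ne1$. Let $N\to\infty$ with $P/D$ tending to a limit in $(0,2)$, and let $PL_2(\kappa_0)=D$. Then the training set is separable whp, and
> $$\left(\sqrt P\,(\kappa-\kappa_0),\ \frac{P_{sv}-PL_0(\kappa)}{\sqrt P}\right)$$
> converges to a centered Gaussian vector with covariance
> $$\begin{pmatrix}\dfrac{L_4-L_2^2-2L_2}{4L_1^2}&-\dfrac{(1-L_0)L_2}{2L_1}\\[2ex]-\dfrac{(1-L_0)L_2}{2L_1}&L_0(1-L_0)\end{pmatrix},$$
> evaluated at the limit of $\kappa_0$.

This proves, for these $k$, the margin and the fraction of SVs predicted in [1]. It also shows that their dependence on $P/D$ alone persists at the level of fluctuations.

For $k=0$, the typical margin was established in [10, 14], and related exact formulas for Gaussian polytopes appear in [15]. Montanari, Ruan, Saeed and Sohn [16] prove universality of the typical margin for independent and random features, and show that a positive fraction of the patterns are SVs. Wen et al. [17] treat regularized learning with quadratically many random features. The asymptotic results of [10, 14, 16, 17] are of leading order. They do not resolve margins to precision $D^{-1/2}$, or numbers of SVs to precision $\sqrt D$, which are the scales of Theorems 2 and 3.

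## 4. Conclusions

The factor two in the capacity bound is already imposed by the support vectors. In any feature-space, $m$ of them realize no more labelings than $m$ dimensions do in Cover's theorem.

For a fixed number of gates, the independence of the gate function predicted in [1] extends to the law of $P_{sv}$ in the critical window, provided the subspace condition holds. There, $D-P_{sv}=\sqrt{2/\pi}\,\bar r\,D\kappa+o_P(\sqrt D)$. Among separable training sets of the same size, those with a larger margin therefore have fewer SVs.

Theorems 2 and 3 keep $k$ fixed, so the quadratic machine with $k=N$ is covered only by Theorem 1. Whether it obeys the midpoint law is left open, as are the fluctuations below capacity for other gate functions. We have not treated the linearly separable task of [1].
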